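# Greedy Active Inference Guarantees from a Single Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Williams, Fisher and Willsky showed that selecting conditionally independent observations greedily, one stage at a time, collects at least half of the optimal mutual information. Existing proofs first establish that mutual information is nondecreasing and submodular, and then analyze the greedy rule for such set functions. We replace both parts with one application of Gibbs' inequality, which compares two ways of sampling the same variables. The same comparison gives their online, diffusive and closed loop guarantees.

## 1 Introduction

A controllable sensor must repeatedly decide what to measure. A radar, for instance, points in one direction at each time, and the directions available now may not be available later. The usual greedy heuristic ignores the future. It takes the available observation that has the largest mutual information (MI) with the unknown state $X$, given the earlier selections.

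The main theorem of Williams, Fisher and Willsky [1, Theorem 1] says that this loses at most a factor of two, whatever the order in which the observation sets are visited. The corresponding bound for nondecreasing submodular functions goes back to Fisher, Nemhauser and Wolsey [2], and short proofs of it or its close variants appear in [3, 4, 5]. These arguments apply to MI through the result of Krause and Guestrin [6] that MI is such a function when the observations are independent given $X$.

Our proof needs no preliminary lemma about set functions and no induction. It rests on Gibbs' inequality [7]: for probability densities $p$ and $q$,

$$D(p\,\|\,q)=\mathrm E_p\log\frac pq\;\ge\;\mathrm E_p\Big[1-\frac qp\Big]\;\ge\;0. \tag{1}$$

Applying Eq. (1) to a distribution built for the purpose is an old technique. It underlies the variational MI bounds of Barber and Agakov [8], where a marginal or a posterior is replaced by a surrogate, and it was used by Zhang and Yeung [9] to prove an information inequality. The contribution here is the choice of $q$, which to our knowledge has not been used for greedy selection.

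We write $p$ for all densities or mass functions of the true model.[^1] Conditional densities given a null event are chosen arbitrarily. By definition,

$$I(X;z)=\mathrm E\log\frac{p(x|z)}{p(x)},\qquad I(X;z|y)=\mathrm E\log\frac{p(x|y,z)}{p(x|y)}=\mathrm E\log\frac{p(z|x,y)}{p(z|y)}. \tag{2}$$

All the guarantees are trivial when the greedy reward is infinite, so we assume it is finite.

## 2 A Direct Proof of the Guarantee

Consider first two stages, with greedy observations $y_1,y_2$ and two different optimal observations $s_1,s_2$. After drawing $y_1,y_2$, we can complete the sample in two ways.

- **True model.** Draw $X$ from its posterior given $y_1,y_2$. Then measure $s_1,s_2$.
- **Surrogate.** Draw $s_1$ from $p(s_1)$ and $s_2$ from $p(s_2|y_1)$, the predictions the heuristic held when it passed them over. Then draw $X$ from its posterior given $s_1,s_2$.

The divergence between the two is the greedy reward, minus the optimal reward, plus the rewards that the heuristic passed over. Those last rewards total at most the greedy reward, which gives the factor of two. The general case differs only in that the two selections may overlap. Its setting is that of [1].

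**Assumption 1.** *There are $N$ finite sets of observations, and all the observations are mutually independent given $X$. A feasible selection takes $k_i$ observations from set $i$. The sets are visited in an arbitrary order $(w_1,\dots,w_M)$ in which $i$ occurs $k_i$ times.*

We list a feasible selection as $s=(s_1,\dots,s_M)$, with $s_j$ in set $w_j$.

**Definition 1.** *At stage $j$ the greedy heuristic selects an observation $y_j$ that maximizes $I(X;z|y_{<j})$ over the unselected observations $z$ of set $w_j$. Here $y_{<j}=(y_1,\dots,y_{j-1})$, and ties are broken arbitrarily. We write $y=(y_1,\dots,y_M)$.*

**Theorem 1.** *Under Assumption 1, every feasible selection $s$, and in particular the optimal one, satisfies*

$$I(X;s)\le 2I(X;y).$$

*Proof.* Let $B$ be the set of indices $j$ for which the heuristic never selects $s_j$, so that $(y,s_B)$ contains all of $s$. Consider two functions of $(x,y,s_B)$:

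$$p=p(y)\,p(x|y)\prod_{j\in B}p(s_j|x),\qquad\quad q=p(y)\,p(x|s)\prod_{j\in B}p(s_j|y_{<j}). \tag{3}$$

By conditional independence, $p$ is the true joint density and $p(s_j|x)=p(s_j|x,y_{<j})$ for $j\in B$. The function $q$ is also a density: integrate out $x$, then $s_B$, then $y$. Hence

$$\begin{aligned}
0\;\overset{(a)}{\le}\;\mathrm E\log\frac pq\;&\overset{(b)}{=}\;I(X;y)-I(X;s)+\sum_{j\in B}I(X;s_j|y_{<j})\\
&\overset{(c)}{\le}\;2I(X;y)-I(X;s).
\end{aligned} \tag{4}$$

Here $(a)$ is Eq. (1), and $(b)$ is Eq. (2) applied factor by factor. For $(c)$, each $s_j$ with $j\in B$ was available at stage $j$, so its term is at most the greedy reward $I(X;y_j|y_{<j})$. The $M$ greedy rewards are nonnegative and sum to $I(X;y)$. □

The justification of $(c)$ also shows that every term added in $(b)$ is finite, so splitting the expectation is legitimate.

### 2.1 Comparison to submodular proofs

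The shortest earlier proofs that we know take one of two forms. Write $f$ for the MI of a set of observations.

- **Union argument** [1]. Enlarge $s$ to $s\cup y$ by monotonicity, expand $f(s\cup y)$ into increments, reduce the conditioning in the optimal increments by submodularity, and apply the greedy rule.
- **Hybrid argument** ([4, Lemma 3.2], [5, Proposition 5], and in recursive form [3]). Show that $f(y_{\le j})+f(y_{\le j}\cup s_{>j})$ is nondecreasing in $j$. Each stage uses monotonicity, submodularity and the greedy rule.

Both are brief once $f$ is known to be nondecreasing and submodular. To prove Theorem 1, however, each must be preceded by a proof of that fact, as in [6, Proposition 2]. Eqs. (3) and (4) are the entire argument from the definition of MI, and they involve no union reward or sequence of hybrid selections.

The approaches are related. The divergence in Eq. (4) equals the total slack in the monotonicity and submodularity steps of the union argument, once shared observations are removed. That argument splits the slack into $|B|+1$ pieces and shows that each is nonnegative. Eq. (3) exhibits the whole as one divergence.

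This simplification is specific to MI, which is the objective in Theorem 1. The earlier arguments also cover abstract submodular objectives, and ours does not.

### 2.2 The case of equality

The factor of two is attained exactly when $p=q$ and step $(c)$ is an equality. The limiting case of [1, Example 1] illustrates this.

**Example 1.** *Let $X=(a,b)$ consist of two independent fair bits. The first set offers $a$ or $b$, and the second offers only $a$. The heuristic may take $y=(a,a)$, while $s=(b,a)$ is optimal, so $B=\{1\}$. The surrogate draws $a$, draws an independent fair bit $s_1$, and sets $X=(a,s_1)$. This reproduces the true model, so $p=q$. Also $I(X;s_1)=I(X;y)$, so $I(X;s)=2I(X;y)$.*

### 2.3 Online bound

Replacing $p(s_j|y_{<j})$ by $p(s_j|y)$ in $q$, steps $(a)$ and $(b)$ give

$$I(X;s)\le I(X;y)+\sum_{j\in B}I(X;s_j|y).$$

At most $\min\{k_i,n_i-k_i\}$ terms come from set $i$, where $n_i$ is its size. Bounding them by that many of the largest values of $I(X;z|y)$ in the set gives [1, Theorem 2].

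### 2.4 Approximate rewards

Suppose the heuristic maximizes reward estimates whose error is at most $\epsilon$. Each comparison in step $(c)$ then loses at most $2\epsilon$. Thus $I(X;s)\le2I(X;y)+2M\epsilon$, as in [1, Section 2.5].

## 3 Diffusive processes

The factor improves when an observation says little about the parts of the state that will be measured later.

**Assumption 2.** *The state $X=(x_1,\dots,x_L)$ is Markov with respect to an undirected graph, whose nodes are numbered in the order visited. One observation is selected at each node. Given $x_j$, the observations at node $j$ are independent of one another and of all other nodes and their observations.*

Let $\mathcal N(j)$ denote the neighbors of node $j$. The next result contains Theorems 3 and 4 of [1]. As in [9], its proof replaces the true model by another that has the same relevant marginals.

**Theorem 2.** *Under Assumption 2, every feasible $s$ satisfies*

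$$I(X;s)-I(X;y)\;\le\;\sum_{j}I(x_{>j};y_j|y_{<j})\;\le\;\sum_{j}I(x_{\mathcal N(j)};y_j|y_{<j}).$$

*In particular, if $I(x_{\mathcal N(j)};y_j|y_{<j})\le\alpha I(x_j;y_j|y_{<j})$ for all $j$, then $I(X;s)\le(1+\alpha)I(X;y)$.*

*Proof.* Treat $s_j$ and $y_j$ as separate coordinates even when they name the same observation. Take $q$ as in Eq. (3) with $B=\{1,\dots,L\}$, and let

$$\tilde p=p(x)\prod_j p(s_j|x_j)\,p(y_j|x_{>j},y_{<j}).$$

Then

$$\log\frac{\tilde p}{q}=-\log\frac{p(x|s)}{p(x)}+\sum_j\log\frac{p(s_j|x_j)}{p(s_j|y_{<j})}+\sum_j\log\frac{p(y_j|x_{>j},y_{<j})}{p(y_j|y_{<j})}.$$

The arguments of each term have their true joint law under $\tilde p$. This is immediate for $(x,s)$. If it holds for $(x_{\ge j},y_{<j})$, as it does when $j=1$, then the factors for $s_j$ and $y_j$ show that it holds for $(x_j,s_j,y_{<j})$ and for $(x_{>j},y_{\le j})$. It therefore holds for every $j$, and Eq. (1) gives

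$$0\le -I(X;s)+\sum_jI(x_j;s_j|y_{<j})+\sum_jI(x_{>j};y_j|y_{<j}).$$

For any observation $z$ at node $j$, Eq. (2) gives $I(x_j;z|y_{<j})=I(X;z|y_{<j})$. The greedy rule thus bounds the first sum by $I(X;y)$, which proves the first inequality.

The second is the data processing inequality, since $y_j$ is independent of $(x_{>j},y_{<j})$ given $x_{\mathcal N(j)}$. The last claim follows from $\sum_jI(x_j;y_j|y_{<j})=I(X;y)$. □

## 4 Closed loop selection

In closed loop, each observed value is received before the next choice. The guarantee for this case [1, Theorem 5] was proved by an induction on rewards-to-go, with a separate lemma. The proof of Theorem 1 covers it directly, with $B$ now random.

Let $h_j$ be the history of choices and observed values before stage $j$, and let $h=h_{M+1}$. In this section, conditioning on $h_j$ in an MI expression means conditioning on its value.

**Definition 2.** *At stage $j$ the closed loop greedy heuristic selects an unselected observation $z$ of set $w_j$ that maximizes $I(X;z|h_j)$, with ties broken by a fixed rule. The maximum is denoted by $r_j$.*

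By Eq. (2), the expected reward telescopes: $\sum_j\mathrm E\,r_j=I(X;h)$.

**Theorem 3.** *Under Assumption 1, every fixed feasible selection $s$ satisfies $I(X;s)\le2I(X;h)$.*

*Proof.* Define $B$ as before. It is a function of $h$. Whether a given history occurs depends only on the observations named in it. So, given $(X,h)$, the observations $s_j$ with $j\in B$ are still independent with densities $p(s_j|x)$, and $p(s_j|x)=p(s_j|x,h_j)$. The true density of $(X,h,s_B)$ and its surrogate are therefore

$$p=p(h)\,p(x|h)\prod_{j\in B}p(s_j|x),\qquad\quad q=p(h)\,p(x|s)\prod_{j\in B}p(s_j|h_j).$$

Let $d_j\ge0$ be the divergence of the law of $s_j$ given $(X,h_j)$ from its law given $h_j$. Taking the expectation in Eq. (1) first with $(X,h)$ fixed, we obtain

$$0\le I(X;h)-I(X;s)+\mathrm E\sum_{j\in B}d_j.$$

Now $\mathrm E[d_j|h_j]=I(X;s_j|h_j)\le r_j$, because $s_j$ is either available at stage $j$ or already observed, in which case its reward is zero. Hence the last term is at most $\sum_{j=1}^M\mathrm E\,r_j=I(X;h)$. □

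As in [1], the comparison is with the best open loop selection. No constant factor holds against the best closed loop policy [1, Example 2].

## 5 Conclusion

The factor of two for greedy information gathering follows from the nonnegativity of one divergence. The surrogate predicts each missed observation from the greedy past and then infers the state from the optimal selection. This proves the main theorem of [1] without passing through submodularity, and the same construction gives the online, diffusive and closed loop versions.

[^1]: Working with densities, as [1] does, loses no generality. If the greedy reward is finite, every candidate $z$ at stage $j$ has $I(X;z)\le I(X;y_{<j},z)\le I(X;y_{\le j})<\infty$, in the notation of Definition 1. So $(X,z)$ has a density with respect to the product of its marginals. By conditional independence, the product of these densities is a joint density for $X$ and all the candidates. In closed loop the same argument applies with histories in place of $y_{<j}$ and $y_{\le j}$.
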